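# Fourier Approximation under Non-uniform Distributions: How Many Instances May Be Rare?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least square approximation of a Boolean function from random examples, where the output must lie in the span of $K$ given Fourier basis functions. The distribution is at least $\mu$ times uniform outside an unknown set of density $\sigma$. Yamaguchi's eigenvalue analysis of this problem requires $K\sigma<1$. We determine what happens beyond that point, for constant $\mu\le1/2$ and sufficiently small constant error.

For arbitrary basis functions and $\rho=K\sigma\ge2$, we show that $\mathrm{poly}(K)\rho^{O(\rho)}$ examples suffice and that $\rho^{(1-o(1))\rho}$ can be necessary. For the basis of fixed degree $d$ in $n$ variables and constant $\sigma$, polynomially many examples suffice if and only if $\sigma<2^{1-d}$. From that density on, the optimal number of examples is $n^{(jt+o(1))\binom nj}$, where $j$ and $t$ are explicit step functions of $\sigma$. All upper bounds are attained by ridge regularization.

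## 1 Introduction

The Low Degree Algorithm of Linial, Mansour and Nisan [2] learns a Boolean function under the uniform distribution by estimating its Fourier coefficients. Yamaguchi [1] extended its algorithmic part to other distributions. Given a space $\mathcal P$ spanned by $K$ Fourier basis functions and examples $(x,f(x))$ with $x\sim D$, his algorithm GFAA seeks $\tilde g\in\mathcal P$ such that

$$\|f-\tilde g\|_D^2\le\min_{g\in\mathcal P}\|f-g\|_D^2+\epsilon. \tag{1}$$

Call an instance *rare* if its probability is below $\mu2^{-n}$, and suppose that at most a fraction $\sigma$ of the instances are rare. The argument of [1] shows that the Gram matrix of the basis has no eigenvalue below $\mu(1-K\sigma)$. Hence GFAA is efficient when $K\sigma$ is bounded below $1$. That paper closes by asking whether regularization can handle arbitrary distributions.

In this paper we determine how many rare instances can be tolerated, by regularization or by any other method. In this summary, $\mu\le1/2$ is constant and $\epsilon$ is a sufficiently small constant, which may depend on the degree in the second result.

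First, let the basis functions be arbitrary, and put $\rho=K\sigma\ge2$. We show that regularized GFAA needs only $K^4\rho^{O(\rho)}$ examples, and that for some bases every algorithm needs $\rho^{(1-o(1))\rho}$ (Theorem 3.4). Thus the largest density that permits $\mathrm{poly}(K)$ examples for every basis has order

$$\frac{\log K}{K\log\log K}.$$

Second, let $\mathcal P$ consist of all polynomials of a fixed degree $d$, and let $\sigma$ be constant. We show that the threshold for polynomially many examples is exactly $2^{1-d}$. Above it, we find the logarithm of the optimal number of examples up to a factor $1+o(1)$ (Theorem 3.7). For $d=2$ the answer is as follows.

| density $\sigma$ of rare instances | optimal number of examples |
|---|---|
| $\sigma<1/2$ | $\mathrm{poly}(n)$ |
| $1/2\le\sigma<3/4$ | $n^{(1+o(1))n}$ |
| $1-2^{-t}\le\sigma<1-2^{-t-1}$, $t\ge2$ | $n^{(t+o(1))n}$ |
| $\sigma=1$ | $n^{(1+o(1))n^2}$ |

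We also give bounds for growing $d$.

The eigenvalue bound of [1] is a form of the Donoho–Stark uncertainty principle [3]. For low degree polynomials, sharper uncertainty principles are due to Polyanskiy and Samorodnitsky [4] and Weinberger [5]. No bound on the smallest eigenvalue can reach our thresholds. Indeed, $D$ may vanish on a subcube whose indicator lies in $\mathcal P$, so the Gram matrix can be singular already at $\sigma=1/K$ in the first setting and at $\sigma=2^{-d}$ in the second.

The requirement $\tilde g\in\mathcal P$ matters. If predictions may be clipped, $O(K/\epsilon)$ examples give expected excess error $\epsilon$ under every distribution [8]; see also [7]. Our lower bounds therefore concern the approximation problem (1), and do not obstruct classification by $\mathrm{sign}(\tilde g)$. For unrestricted real instances, Shamir [6] showed that no sample size suffices if the output must be linear. Our hard distributions also exploit a rarely observed instance of large leverage. On the cube, the task is to find how large this leverage can be.

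Our lower bounds start from the ill-conditioned matrices of Alon and Vu [10], which extend a construction of Håstad [9]. The idea of chaining linear constructions to obtain large weights in degree $d$ is due to Podolskii [11], who proved a weight bound $n^{\Omega(n^d)}$; see also [12]. We need a chain that attains the exact constant in the exponent. The densities at which our answer jumps correspond to generalized Hamming weights of Reed–Muller codes [13].

Section 2 fixes notation and states the two published results that we use. Section 3 gives the algorithm and proves the bounds. Section 4 lists what remains open.

## 2 Preliminaries

Let $U$ be the uniform distribution on $\{-1,+1\}^n$. We write $\chi_T(x)=\prod_{i\in T}x_i$, $\hat g(T)=\mathrm E_U[g\chi_T]$ and $\|g\|_D^2=\mathrm E_D[g^2]$. Let $\mathcal S$ be a family of $K$ subsets of $[n]$, and let $\mathcal P$ be the span of $\{\chi_T\}_{T\in\mathcal S}$. The space of polynomials of degree at most $d$ is $\mathcal P_{n,d}$. Targets $f$ take values in $\{-1,+1\}$, and $\epsilon,\delta,\mu\in(0,1]$.

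We sometimes use coordinates in $\{0,1\}$, which does not affect degrees. In these coordinates put $\partial_ig=g|_{x_i=1}-g|_{x_i=0}$ and $\partial_A=\prod_{i\in A}\partial_i$. Let $\pi_A$ delete the coordinates in $A$. The operator $\partial_A$ lowers the degree by $|A|$, and $\partial_Ag(z)$ is a signed sum of the values of $g$ on the fibre $\pi_A^{-1}(z)$.

**Definition 2.1.** A distribution $D$ is *$(\sigma,\mu)$-spread* if $U(\{x:D(x)<\mu2^{-n}\})\le\sigma$. Let $L(\mathcal P,\sigma)$ be the least number of examples with which some algorithm outputs $\tilde g\in\mathcal P$ satisfying (1) with probability at least $2/3$, for every target and every $(\sigma,\mu)$-spread $D$. We suppress the dependence on $\epsilon$ and $\mu$.

An *optimum solution* is a minimizer $g^*\in\mathcal P$ of $\|f-g\|_D^2$, and $\mathrm{opt}$ is the minimum. Since $f-g^*$ is $D$-orthogonal to $g^*$, we have $\mathrm{opt}\le1$ and $\|g^*\|_D\le1$. For $(\sigma,\mu)$-spread $D$, Markov's inequality gives

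$$U(|g^*|>\tau)\le\sigma+\frac1{\mu\tau^2}. \tag{2}$$

The remaining values of $g^*$ may be huge. We will show that they are close to small integer combinations of a few real numbers.

**Definition 2.2.** Let $\Phi=(\phi_1,\dots,\phi_r)$ be a list of reals and let $s>0$. The *height* $[v]=[v]_{\Phi,s}$ of $v\in\mathbf R$ is the least $H\ge0$ such that

$$v=\sum_ib_i\phi_i+e\qquad\text{with } b_i\in\mathbf Z,\quad |b_i|\le H,\quad |e|\le Hs .$$

We have $[v\pm v']\le[v]+[v']$ and $[v]\le|v|/s$. Appending numbers to $\Phi$ never increases heights.

**Fact 2.3** (Alon and Vu [10]). There are invertible $k\times k$ matrices with entries in $\{0,1\}$ whose inverse has an entry of absolute value $W_k=k^{(1/2+o(1))k}$.

Taking the rows of such a matrix, we obtain a basis $C\cup\{a\}$ of $\mathbf R^k$ consisting of $0/1$ vectors, and a coordinate unit vector $b$, such that

$$b\in\pm W_k\,a+\mathrm{span}(C). \tag{3}$$

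**Fact 2.4** (Razborov and Viola [17]; see [18, Theorem 1.6]). For all $d\ge1$ and $\gamma>0$ there is $k$, independent of $n$, with the following property. If $g\in\mathcal P_{n,d}$ has $|\hat g(T)|\ge1$ for $k$ pairwise disjoint sets $T$ of size $d$, then $U(|g|\le1/2)\le\gamma$.

## 3 Regularized Fourier Approximation and Its Limits

Sections 3.1 and 3.2 reduce upper bounds to estimates of heights. Section 3.3 reduces lower bounds to a construction in linear algebra. The two theorems are proved in Sections 3.4 and 3.5.

### 3.1 Algorithm

Write $\chi(x)=(\chi_T(x))_{T\in\mathcal S}$, $\zeta=\epsilon\delta/7$ and $\Lambda=K/\zeta$.

**Algorithm: regularized GFAA**

1. Draw $L$ examples $(x^{(l)},f(x^{(l)}))$.
2. Compute $\tilde Q=\frac1L\sum_l\chi(x^{(l)})\chi(x^{(l)})^{\mathrm T}$ and $\tilde\alpha=\frac1L\sum_lf(x^{(l)})\chi(x^{(l)})$.
3. Solve $(\tilde Q+\frac\Lambda LI)\tilde\beta=\tilde\alpha$ and output $\tilde g=\tilde\beta^{\mathrm T}\chi$.

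The number of arithmetic operations is polynomial in $n$, $K$ and $L$. The analysis is the standard leave-one-out argument (cf. [7, 8]).

**Lemma 3.1.** If some optimum solution has $\|g^*\|_\infty\le B$, and $L\ge KB^2/\zeta^2$, then the output satisfies (1) with probability at least $1-\delta$.

*Proof.* Draw $L+1$ examples, and abbreviate $\chi_l=\chi(x^{(l)})$. Let $\beta$ minimize

$$\sum_l\bigl(f(x^{(l)})-\beta^{\mathrm T}\chi_l\bigr)^2+\Lambda\|\beta\|^2,$$

and let $e_l=f(x^{(l)})-\beta^{\mathrm T}\chi_l$. By Parseval's identity, the coefficient vector of $g^*$ has norm at most $B$. Comparing $\beta$ with that vector and using symmetry gives

$$\mathrm E[e_l^2]\le\mathrm{opt}+\Lambda B^2/(L+1)\le\mathrm{opt}+\zeta .$$

Let $\beta^{(l)}$ be the minimizer with example $l$ omitted. It is distributed as $\tilde\beta$ and is independent of $x^{(l)}$. Put $G_l=\Lambda I+\sum_{l'\ne l}\chi_{l'}\chi_{l'}^{\mathrm T}$. Subtracting the normal equations gives $G_l(\beta-\beta^{(l)})=e_l\chi_l$. Hence the residual of $\beta^{(l)}$ at $x^{(l)}$ is $e_l(1+\chi_l^{\mathrm T}G_l^{-1}\chi_l)$, where $0\le\chi_l^{\mathrm T}G_l^{-1}\chi_l\le K/\Lambda=\zeta$. Therefore

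$$\mathrm E\,\|f-\tilde g\|_D^2\le(1+\zeta)^2(\mathrm{opt}+\zeta)\le\mathrm{opt}+\epsilon\delta .$$

The excess error is non-negative, so Markov's inequality applies. □

### 3.2 Optimum solutions of small norm

A *relation* is an equation $\sum_l\pm g(p_l)=0$, in which points may repeat. The next lemma is a variant of the weight-independent bounds for weighted least squares (cf. [14]). Its exponent is the length of $\Phi$, which may be much smaller than $K$.

**Lemma 3.2.** Let $\mathcal P$ be the solution set of a finite family of relations. Let $\Phi$ have length at most $r$, and let $s,H\ge1$. Suppose that an optimum solution $g$ satisfies $[g(x)]\le H$ for all $x$, and $\sum_l[g(p_l)]\le H$ for every relation of the family. Then some optimum solution $g'$ satisfies

$$\|g'\|_\infty\le3s\,(r+1)^{r/2+1}H^{r+1}.$$

*Proof.* Write $g=e+\sum_i\phi_ib_i$, where the functions $b_i$ are integer valued, $|b_i(x)|\le[g(x)]$ and $|e(x)|\le s[g(x)]$. By discarding some $b_i$ and changing $\phi$, with $e$ unchanged, we may assume that the $b_i$ are linearly independent. The claimed bound is monotone in $r$, so let $r$ be their number. If $r=0$, take $g'=g$.

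For $\psi\in\mathbf R^r$ put $g_\psi=e+\sum_i\psi_ib_i$. Consider the following affine forms in $\psi$: the differences $g_\psi(x)-f(x)$, and the left sides of the relations evaluated at $g_\psi$. Their coefficients are integers of absolute value at most $H$. Their constant terms have absolute value at most $2Hs$.

Define a polyhedron by requiring each form to be $\ge0$, $\le0$ or $=0$, according as it is positive, negative or zero at $\phi$. It contains no line, because the $b_i$ are independent. Hence $\phi=\psi+\psi'$, where $\psi$ is a convex combination of vertices and $\psi'$ is in the recession cone. The value of each form at $\psi$ then lies between $0$ and its value at $\phi$. It follows that $g_\psi\in\mathcal P$ and that $|f-g_\psi|\le|f-g|$ pointwise. Thus $g_\psi$ is an optimum solution.

Each vertex is the common zero of $r$ forms with independent linear parts. Cramer's rule and Hadamard's inequality give $|\psi_i|\le2s\,r^{r/2}H^r$. So $\|g_\psi\|_\infty\le Hs+2s\,r^{r/2+1}H^{r+1}$. □

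### 3.3 Hard pairs of distributions

We say that a space $V$ of functions *has gain $W$* if there are a set $X$ of points, points $a,b$, and a number $c$ with $|c|=W$, such that:

- every $h\in V$ vanishing on $X$ satisfies $h(b)=c\,h(a)$;
- some $h\in V$ vanishing on $X$ has $h(a)\ne0$.

**Lemma 3.3.** Let $1\in\mathcal P$ and $U(S)\le\sigma$. Let $V\subseteq\mathcal P$ be a space of gain $W\ge16$ whose members vanish outside $S$. Suppose that there is a map $\Pi:\mathcal P\to V$ such that, for each $x\in S$, the difference $\Pi e(x)-e(x)$ is a signed sum of at most $w-1$ values of $e$ outside $S$, with points and signs independent of $e$. If $\mu\le1/2$ and $\epsilon\le1/(32w^2)$, then

$$L(\mathcal P,\sigma)\ge W^2/192 .$$

This holds even if the algorithm knows the target.

*Proof.* Take a maximal subset of $X$ whose evaluation functionals are linearly independent on $V$, and add $a$ to obtain $X'$. The evaluations at $X'$ are still independent, and

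$$h(b)=\sum_{x\in X'}c_xh(x)\quad(h\in V),\qquad \Gamma:=\sum_{x\in X'}|c_x|\ge|c_a|=W .$$

The evaluations at $b$ and at the points of $X'$ are non-zero on $V$, so these points lie in $S$.

By independence, we can prescribe $h\in V$ on $X'$ to be the indicator of the positive $c_x$, or that of the negative $c_x$. One of these choices gives $|h(b)|\ge\Gamma/2$. The function $g_0=1-2h\in\mathcal P$ takes values $\pm1$ on $X'\cup S^c$. Let $f$ be any target agreeing with it there.

For $e\in\mathcal P$, the hypothesis on $\Pi$ gives

$$e(b)=(e-\Pi e)(b)+\sum_{x\in X'}c_x\,\Pi e(x)=\sum_{x\in X'\cup S^c}c'_x\,e(x),$$

where $c'$ does not depend on $e$ and $0<\|c'\|_1\le2w\Gamma$. Let $\nu(x)=|c'_x|/\|c'\|_1$. Let $\nu_0$ be uniform on $S^c$, or equal to $\nu$ if $S^c$ is empty. Let $\nu_b$ be the point mass at $b$. With $p=64/\Gamma^2\le1/4$, put

$$D_0=\tfrac12\nu_0+\tfrac12\nu,\qquad D_1=\tfrac12\nu_0+(\tfrac12-p)\nu+p\,\nu_b .$$

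Both distributions are $(\sigma,\mu)$-spread, and $g_0$ has error zero under $D_0$.

Suppose that $g\in\mathcal P$ satisfies (1) for $D_0$. Then $\mathrm E_\nu[(g-g_0)^2]\le2\epsilon$, so

$$|g(b)-g_0(b)|\le2w\Gamma\sqrt{2\epsilon}\le\Gamma/2 .$$

Hence $|g(b)-f(b)|\ge\Gamma/2-2\ge\Gamma/4$, and $\|f-g\|_{D_1}^2\ge4$. Thus $g$ violates (1) for $D_1$.

A successful algorithm therefore distinguishes the two distributions with advantage at least $1/3$. Samples of size $L$ from them have total variation distance at most $Lp$, so $L\ge1/(3p)\ge W^2/192$. □

### 3.4 Arbitrary subsets of the Fourier basis

**Theorem 3.4.** Let $\rho\ge2$.

(a) For every $\mathcal S$ of size $K$ and every $(\sigma,\mu)$-spread distribution with $\sigma\le\rho/K$, regularized GFAA satisfies (1) with probability at least $1-\delta$ using

$$\rho^{O(\rho)}K^4\mu^{-1}(\epsilon\delta)^{-2}$$

examples. The implied constant is absolute.

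(b) Let $\rho$ and $m\ge0$ be integers, $K=2^m\rho$ and $n\ge m+\rho$. There is a family $\mathcal S$ of size $K$ such that, for $\mu\le1/2$ and $\epsilon\le1/32$,

$$L(\mathcal P,\rho/K)\ge\rho^{(1-o(1))\rho}$$

as $\rho\to\infty$, uniformly in $m$ and $n$.

For constant $\epsilon\le1/32$ and $\mu\le1/2$, it follows that $\mathrm{poly}(K)$ examples suffice for every basis when $\rho=O(\log K/\log\log K)$, and do not when $\rho=\omega(\log K/\log\log K)$.

We first outline (a). By (2), an optimum solution is small outside a set $S$ of density about $\rho/K$. We express its values on $S$ through $O(\rho)$ of its Fourier coefficients, with heights $\mathrm{poly}(\rho)$. We then describe $\mathcal P$ by relations that each meet $S$ only $O(\rho)$ times, and apply Lemma 3.2. Both steps use the hashing of characters from [15]. The first also uses peeling, as in sparse Hadamard transforms [16].

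Let $w=2^m$, and choose $v=(v_1,\dots,v_m)$ with entries independent and uniform in the group $\{-1,+1\}^n$. For $\omega\in\mathbf F_2^m$ put $v^\omega=\prod_iv_i^{\omega_i}$. Define the *bucket* $\xi(T)\in\mathbf F_2^m$ by $\chi_T(v_i)=(-1)^{\xi(T)_i}$. For every function $u$ and every $\xi\in\mathbf F_2^m$,

$$\sum_\omega(-1)^{\xi\cdot\omega}u(xv^\omega)=w\sum_{T:\,\xi(T)=\xi}\hat u(T)\chi_T(x). \tag{4}$$

Two distinct sets share a bucket with probability $1/w$. We call the points $xv^\omega$ with $\omega\ne0$, counted with multiplicity, the *companions* of $x$. Each companion is uniformly distributed.

In the next two lemmas, $R\ge16$ and $S$ is a set with $U(S)\le R/(16K)$.

**Lemma 3.5.** If $g\in\mathcal P$ and $|g|\le s/(4K)$ outside $S$, then there is a list $\Phi$ of length at most $2R$ such that $[g(x)]_{\Phi,s}\le(8R)^5$ for all $x$.

*Proof.* If $K\le2R$, list the Fourier coefficients of $g$. So assume $K>2R$. Put $k_0=16$ and $k_{i+1}=k_i^{3/2}$, and let $\ell$ be the first index with $k_\ell\ge8R$. Put $H_0=1$ and $H_{i+1}=2k_iH_i$.

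Starting from the empty list, we construct $S=S_0\supseteq\dots\supseteq S_\ell$ and extend $\Phi$ so that

$$U(S_i)\le\frac R{Kk_i},\qquad [g(x)]\le H_i\quad(x\notin S_i).$$

Given $S_i$ with $i<\ell$, let $w$ be the power of two satisfying

$$\frac{K\sqrt{k_i}}{4R}<w\le\frac{K\sqrt{k_i}}{2R}.$$

Then $1\le w\le K$. Call $x\in S_i$ *bad* if it has a companion in $S_i$, or more than $k_i$ companions in $S$. This has probability at most

$$wU(S_i)+wU(S)/k_i\le\frac{2wR}{Kk_i}\le k_i^{-1/2}.$$

Fix $v$ for which the set $S_{i+1}$ of bad points has $U(S_{i+1})\le k_i^{-1/2}U(S_i)$.

Some bucket contains at most $K/w<4R/\sqrt{k_i}$ members $T$ of $\mathcal S$. Append the corresponding numbers $w\hat g(T)$ to $\Phi$. For $x\in S_i\setminus S_{i+1}$, identity (4) for this bucket gives

$$[g(x)]\le1+k_iH_i+\frac w{4K}\le H_{i+1}.$$

This completes the step.

Since $k_{i+1}\ge4k_i$, the list has length at most $\sum_iR2^{-i}\le2R$. Since $2k_i\le k_i^{5/4}$ and $\prod_{i<\ell}k_i\le k_{\ell-1}^3$, we have $H_\ell\le(8R)^4$.

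Finally let $x\in S_\ell$, and take a power of two with $K<w\le2K$. The probability that $x$ has a companion in $S_\ell$ is at most $1/4$. The probability that it has more than $R$ companions in $S$ is at most $1/8$. Choose $v$, depending on $x$, that avoids both events. Some bucket contains no member of $\mathcal S$, and (4) gives $[g(x)]\le RH_\ell+1\le(8R)^5$. □

**Lemma 3.6.** Let $w$ be the power of two with $2K\le w<4K$. Call $(x,v)$ *light* if $xv^\omega\in S$ for at most $R+1$ values of $\omega$. Then $\mathcal P$ is the solution set of the relations

$$\sum_\omega(-1)^{\xi\cdot\omega}u(xv^\omega)=0\qquad\bigl((x,v)\text{ light},\ \xi\notin\xi(\mathcal S)\bigr).$$

*Proof.* Members of $\mathcal P$ are solutions by (4). It remains to show that a solution $u$ with $\hat u=0$ on $\mathcal S$ is zero. Put

$$F(x,v)=\sum_{\xi\notin\xi(\mathcal S)}\Bigl(\frac1w\sum_\omega(-1)^{\xi\cdot\omega}u(xv^\omega)\Bigr)^2,$$

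and let $x$ be uniform. By (4) and orthonormality,

$$\mathrm E[F]=\sum_{T\notin\mathcal S}\hat u(T)^2\Pr[\xi(T)\notin\xi(\mathcal S)]\ge\Bigl(1-\frac Kw\Bigr)\|u\|_U^2\ge\tfrac12\|u\|_U^2 .$$

On the other hand, $F=0$ on light pairs, and always $F\le\frac1w\sum_\omega u(xv^\omega)^2$ by Bessel's inequality. Lightness is unchanged when $x$ is replaced by $xv^\omega$. Hence

$$\mathrm E[F]\le\mathrm E_x\Bigl[u(x)^2\Pr_v[(x,v)\text{ is not light}]\Bigr].$$

If $(x,v)$ is not light, then $x$ has more than $R$ companions in $S$. For fixed $x$ this has probability at most $wU(S)/R\le1/4$. Thus $\frac12\|u\|_U^2\le\frac14\|u\|_U^2$, and $u=0$. □

*Proof of Theorem 3.4.* (a) Let $g^*$ be an optimum solution. Put

$$\tau=\sqrt{K/\mu},\qquad S=\{|g^*|>\tau\},\qquad R=16(\rho+1),\qquad s=4K\tau .$$

By (2), $U(S)\le R/(16K)$. Take $\Phi$ from Lemma 3.5. In each relation of Lemma 3.6, the heights of the values of $g^*$ sum to at most $(R+1)(8R)^5+1\le(8R)^6$. Lemma 3.2 gives an optimum solution bounded by $B=K^{3/2}\mu^{-1/2}\rho^{O(\rho)}$. Now apply Lemma 3.1.

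(b) Choose disjoint groups of variables $y\in\{0,1\}^m$ and $x\in\{0,1\}^{\rho-1}$. Let $\mathcal P$ consist of the functions of $(y,x)$ that are affine in $x$ for each $y$. It is spanned by $2^m\rho$ Fourier basis functions. The set $S=\{y=\mathbf 1\}$ has density $\rho/K$.

Let $\Pi$ be multiplication by the indicator of $S$, and let $V=\Pi\mathcal P$. By (3), an affine function vanishing on $C\cup\{0\}$ satisfies $h(b)=\pm W_{\rho-1}h(a)$, and $h(a)$ is arbitrary. So $V$ has gain $W_{\rho-1}$. Apply Lemma 3.3 with $w=1$. □

### 3.5 The low degree basis

For a constant $\kappa\ge1$, let $j\ge0$ and $t\ge1$ be the unique integers with

$$2^j(2-2^{1-t})\le\kappa<2^j(2-2^{-t}). \tag{5}$$

Thus $j=\lfloor\log_2\kappa\rfloor$, and $t$ counts the leading ones in the binary expansion of $\kappa$.

**Theorem 3.7.** Fix $\kappa\ge1$. Let $1\le d\le n/2$ and $\sigma=\kappa2^{-d}\le1$.

(a) On $\mathcal P_{n,d}$, under every $(\sigma,\mu)$-spread distribution, regularized GFAA satisfies (1) with probability at least $1-\delta$ using $n^{O(dn^j)}\mu^{-1}(\epsilon\delta)^{-2}$ examples. The implied constant depends only on $\kappa$. For $\kappa<2$ the first factor is $n^{O(d)}$.

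(b) If $\kappa\ge2$, $\mu\le1/2$ and $\epsilon\le4^{-d}/32$, then, as $n\to\infty$ and uniformly in $d$,

$$\ln L(\mathcal P_{n,d},\sigma)\ge(jt-o(1))\binom{n-d}j\ln n .$$

(c) If, in addition to the assumptions of (b), $d$, $\epsilon$ and $\mu$ are constants, then

$$\ln L(\mathcal P_{n,d},\sigma)=(jt+o(1))\binom nj\ln n ,$$

and regularized GFAA attains this bound.

For (a), we recover the large values of an optimum solution from a derivative $\partial_Ag$. We choose $A$ so that many of these values are alone in their fibres. For (c), we first confine the large values to a set depending on boundedly many variables, which makes the heights constant. For (b), we connect many copies of (3) in series.

We begin with (a). The *load* of $S\subseteq\{0,1\}^{n'}$ at degree $d'$ is $2^{d'-n'}|S|$. Fix $n\ge1$ and $d\ge0$. We say that $\theta$ is *$(r,M)$-recoverable* if the following holds for all $n'\le n$, $0\le d'\le d$, $\Phi$, $s$ and $H\ge1$:

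> If $g\in\mathcal P_{n',d'}$ has height at most $H$ outside a set of load less than $\theta$ at degree $d'$, then we can append at most $r$ numbers to $\Phi$ so that $g$ has height at most $MH$ everywhere.

Here $d'>n'$ is allowed.

**Lemma 3.8.**

(i) The number $1$ is $(0,(2n+1)^d)$-recoverable.

(ii) Let $\theta\ge1$ be $(r,M)$-recoverable, with $M\ge1$. For every integer $k\ge0$, the number $\theta(2-2^{-k})$ is $\bigl(r+k(nr+1),\ M(2^{d+2}nM)^k\bigr)$-recoverable.

*Proof.* Let $S$ be the exceptional set.

(i) We prove the bound $(2n+1)^{d'}H$ by induction on $d'$. There is a point $p\notin S$, which settles the case $d'=0$. For $d'\ge1$, each $\partial_ig$ has height at most $2H$ outside $\pi_{\{i\}}S$. This set has load less than $1$ at degree $d'-1$. By induction, $\partial_ig$ has height at most $2(2n+1)^{d'-1}H$ everywhere. Walking from $p$ along at most $n$ edges gives the bound.

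(ii) We use induction on $k$, the case $k=0$ being the hypothesis. Put $\kappa_A=2^{d'-n'}|\pi_AS|$, which is the load of $\pi_AS$ at degree $d'-|A|$. We may assume that $\theta\le\kappa_\emptyset<\theta(2-2^{-k})$. Choose $A$ maximal under inclusion with $\kappa_A\ge\theta$. Since $\kappa_A\le2^{d'-|A|}$, we have $|A|\le d'$.

Let $i\notin A$. If $|A|=d'$, then $\partial_i\partial_Ag=0$. Otherwise $\partial_i\partial_Ag$ has height at most $2^dH$ outside $\pi_{A\cup\{i\}}S$, whose load is less than $\theta$ by maximality. So after appending at most $nr$ numbers, all these derivatives have height at most $2^dMH$ everywhere. Append also $\partial_Ag(0)$. Then $\partial_Ag$ has height at most $1+2^dnMH$ everywhere.

If $x$ is the only point of $S$ in its fibre under $\pi_A$, we obtain

$$[g(x)]\le1+2^dnMH+2^dH\le2^{d+2}nMH .$$

Let $S'$ consist of the other points of $S$. Each fibre meeting $S'$ contains at least two points of $S$, so $|S'|\le2(|S|-|\pi_AS|)$. The load of $S'$ at degree $d'$ is therefore at most

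$$2(\kappa_\emptyset-\theta)<\theta(2-2^{-(k-1)}).$$

Apply the induction hypothesis to $g$ and $S'$. □

*Proof of Theorem 3.7(a).* Since $\kappa<2^{j+1}$, there is a constant $k$ with $\theta:=(2-2^{-k})^{j+1}>\kappa$. Start from Lemma 3.8(i) and apply part (ii) $j+1$ times. This shows that $\theta$ is $(r,M)$-recoverable with $r=O(n^j)$ and $M=n^{O(d)}$.

Put $s^2=2^{d+1}/(\mu(\theta-\kappa))\ge1$. By (2), the set $\{|g^*|>s\}$ has load less than $\theta$. Outside it, $g^*$ has height at most $1$ for the empty list. Hence some list of length at most $r$ gives $g^*$ height at most $M$ everywhere.

The space $\mathcal P_{n,d}$ is the solution set of the relations $\partial_Ag(z)=0$ with $|A|=d+1$, each of which has $2^{d+1}$ terms. Lemma 3.2 with $H=2^{d+1}M$ gives an optimum solution bounded by $\mu^{-1/2}n^{O(dn^j)}$. Apply Lemma 3.1. □

The next lemma prepares the sharp upper bound.

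**Lemma 3.9.** For all $d\ge0$ and $\gamma>0$ there is $N_0=N_0(d,\gamma)\ge1$ with the following property. Let $g$ have degree at most $d$ in at most $n$ variables, where $n\ge1$, and let $\tau>0$. Then there is a set $Z$, depending on at most $N_0$ variables, such that

$$U(Z\cap\{|g|\le\tau\})\le\gamma,\qquad |g|\le(5n)^{d^2}\tau\ \text{ outside }Z .$$

*Proof.* We use $\pm1$ coordinates and induction on $d$. For $d=0$, take $Z=\{|g|>\tau\}$. For $d\ge1$, take $k$ from Fact 2.4, and call a set $T$ of size $d$ *heavy* if $|\hat g(T)|\ge2\tau$. If there are $k$ disjoint heavy sets, the whole cube serves as $Z$.

Otherwise some set $Y$ of fewer than $dk$ variables meets every heavy set. For each assignment $y$ to $Y$, write the restriction of $g$ as $g_y+e_y$, where $e_y$ is its homogeneous part of degree $d$. The coefficients of $e_y$ are the $\hat g(T)$ with $|T|=d$ and $T\cap Y=\emptyset$. Hence $\|e_y\|_\infty\le2n^d\tau$.

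Apply the induction hypothesis to $g_y$ with threshold $3n^d\tau$, obtaining $Z_y$. Put $Z=\bigcup_y\{y\}\times Z_y$. This set depends on at most $dk+2^{dk}N_0(d-1,\gamma)$ variables. Since $|g|\le\tau$ implies $|g_y|\le3n^d\tau$, the first inequality holds. Outside $Z$,

$$|g|\le(5n)^{(d-1)^2}\cdot3n^d\tau+2n^d\tau\le(5n)^{d^2}\tau .\qquad\square$$

*Proof of the upper bound in Theorem 3.7(c).* By (5), there is a constant $0<\gamma<1$ with $\kappa+2^{d+1}\gamma<2^j(2-2^{-t})$. Apply Lemma 3.9 to $g^*$ with $\tau=(\mu\gamma)^{-1/2}$. By (2), $U(Z)\le\sigma+2\gamma$, so

$$2^dU(Z)<2^j(2-2^{-t}). \tag{6}$$

Return to $0/1$ coordinates. Let $y$ denote the at most $N_0$ variables on which $Z$ depends, and regard $Z$ as a set of assignments to $y$. Let $x$ denote the other variables, and expand

$$g^*(y,x)=\sum_{|J|\le d}g_J(y)\prod_{i\in J}x_i,\qquad\deg g_J\le d-|J| .$$

We have $g_J(y)=\partial_Jg^*(y,0)$. Hence $|g_J(y)|\le s_0:=2^d(5n)^{d^2}\tau$ for $y\notin Z$. By (6), the load of $Z$ at degree $d-|J|$ is less than $2^{j-|J|}(2-2^{-t})$.

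We now use Lemma 3.8 with $N_0$ in place of $n$. There are a constant $M$ and lists $\Phi_J$ with $[g_J(y)]_{\Phi_J,s_0}\le M$ for all $y$, chosen as follows.

- If $|J|>j$, part (i) applies and $\Phi_J$ is empty.
- If $|J|=j$, part (ii) with $\theta=1$ and $k=t$ gives a list of length at most $t$.
- If $|J|<j$, we list all values of $g_J$, of which there are at most $2^{N_0}$.

Concatenate these lists into $\Phi$, and put $s=Ks_0$. Different $J$ use different entries of $\Phi$, so $[g^*(y,x)]_{\Phi,s}\le M$ everywhere. The length of $\Phi$ is at most $r=t\binom nj+O(n^{j-1})$.

Lemma 3.2, with the constant $H=2^{d+1}M$, gives an optimum solution bounded by $B$, where

$$2\ln B\le r\ln r+O(r+\ln n)=(jt+o(1))\binom nj\ln n .$$

Lemma 3.1 finishes the proof. □

It remains to prove (b), which also gives the lower bound in (c).

**Lemma 3.10.** Fix $j,t\ge1$. Let $V_N$ be the space of polynomials of degree at most $j+1$ in $(z,x)\in\{0,1\}^t\times\{0,1\}^N$ that vanish whenever $z=0$. Then $V_N$ has gain $W$ with

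$$\ln W\ge\Bigl(\frac{jt}2-o(1)\Bigr)\binom Nj\ln N .$$

*Proof.* Fix an integer $q>j$. The variables $z$ form *block* $0$. Among the variables $x$, choose disjoint blocks $1,\dots,q$. Each has $k$ *main* variables and $O_{q,j,t}(\sqrt k)$ *spare* variables, as many as are required below. We can take $k=(1-o(1))N/q$.

Place a copy $C_i,a_i,b_i$ of (3) on the main variables of each block $i\ge1$. The *letters* of this block are the vectors in $C_i\cup\{a_i\}$ and the unit vectors of its spare variables. The letters of block $0$ are its $t$ unit vectors. In every block, the letters form a basis.

A *box* is a set of $j+1$ blocks that includes block $0$. A *cell* is a point obtained by adding one letter from each block of a box. A monomial is *transversal* if it consists of one variable from each block of a box.

We build the set $X$ in the definition of gain. First put into $X$ every point of Hamming weight at most $j+1$ whose support is not that of a transversal monomial. The members of $V_N$ vanishing on these points are exactly the linear combinations of transversal monomials. Such an $h$ is a sum of arbitrary multilinear forms, one for each box. Since the letters are bases, the values of $h$ at the cells can be prescribed freely, and they determine $h$.

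We will construct a sequence of distinct cells. All cells outside the sequence are put into $X$. Each consecutive pair $p,p'$ is related by one of three moves, for which we put one further point into $X$.

1. *Plain move.* A letter of $p$ is replaced by a letter $u$ of the same block with disjoint support. Disjointness is automatic if either letter is spare or the block is $0$. We put $p+u$ into $X$. The value of $h$ there is $h(p)+h(p')$.

2. *Amplifying move.* The cell $p$ has the letter $a_i$ in block $i$, and its other $x$-letters lie in the sets $C_{i'}$. We replace $a_i$ by a spare letter, and put $p'+b_i$ into $X$. By (3), the value there is $h(p')\pm W_kh(p)$, plus a combination of values at cells all of whose $x$-letters lie in $\bigcup_{i'}C_{i'}$.

3. *Change of box.* All $x$-letters of $p$ are spare. We remove one of them and add a spare letter $u$ from a block outside the box. We put $p+u$ into $X$. The value there is $h(p)+h(p')$, plus the values at $j-1$ other cells.

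The extra cells in moves 2 and 3 will lie outside the sequence. Vanishing on $X$ then imposes $h(p')=\mp W_kh(p)$ for an amplifying move, and $h(p')=-h(p)$ for the other moves.

*Runs.* We make one *run* for each choice of a letter $z$ of block $0$, a box $I$, and a block $i\in I\setminus\{0\}$. There are $jt\binom qj$ runs. Each receives $\ell=\lceil\sqrt k\rceil+2$ private spare letters in every block $1,\dots,q$.

List the $G=(k-1)^{j-1}$ tuples in $\prod_{i'\in I\setminus\{0,i\}}C_{i'}$ as $\mathbf c^1,\dots,\mathbf c^G$, so that consecutive tuples differ in exactly one block. A reflected Gray code gives such an order. Write $(u;\mathbf c)$ for the cell with letter $z$ in block $0$, letter $u$ in block $i$, and letters $\mathbf c$ in the other blocks of $I$. For $m=1,\dots,G-1$, the run passes through

$$(a_i;\mathbf c^m)\Rightarrow(u_m;\mathbf c^m)\to(u_m;\bar{\mathbf c}^m)\to(u_m;\mathbf c^{m+1})\to(a_i;\mathbf c^{m+1}),$$

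and it ends with $(a_i;\mathbf c^G)\Rightarrow(u_G;\mathbf c^G)$. Double arrows are amplifying moves and single arrows are plain moves. Each $u_m$ is a private spare letter. The tuple $\bar{\mathbf c}^m$ is $\mathbf c^m$ with the letter about to change replaced by a private spare letter $u'_m$.

We choose these letters successively so that $u_m\ne u_{m-1}$ and the cell $(u_m;\bar{\mathbf c}^m)$ is new. An earlier step can produce the same cell only if it changes the same block and its tuple agrees in all other blocks. There are fewer than $k$ such steps, while at least $\ell(\ell-1)>k$ pairs $(u_m,u'_m)$ are available. So the choice is possible, and the cells of the run are distinct.

Different runs are disjoint. Indeed, each cell of a run either contains a private letter or has the form $(a_i;\mathbf c)$, which determines $(z,I,i)$.

*Joining the runs.* Order the runs so that consecutive ones have different pairs $(z,I)$. For example, go through all pairs in a fixed order $j$ times. To join a run with pair $(z,I)$ to the next, with pair $(z',I')$, take one fresh spare letter in each block $1,\dots,q$, and proceed as follows.

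- Replace the $x$-letters of the last cell, one at a time, by fresh letters.
- Pass from $I$ to $I'$ by $|I\setminus I'|$ changes of box, using fresh letters.
- Replace $z$ by $z'$ if they differ.
- Replace the fresh letters, one at a time, by the letters of the first cell of the next run.

Every intermediate cell contains a fresh letter, so it occurs in no run and in no other connection. Within one connection, the cells are distinguished by their letter in block $0$, their box and their number of fresh letters. Thus all cells of the sequence are distinct.

We now check the extra cells. Every cell of the sequence contains a spare letter or some $a_i$, so the extra cells of move 2 are absent. An extra cell of move 3 has only fresh $x$-letters, and its box differs in exactly one block from each of two consecutive boxes of that connection. But boxes that are $m$ changes apart on the connection differ in exactly $m$ blocks. So that cell is absent too.

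The members of $V_N$ vanishing on $X$ therefore form a one-dimensional space, parametrized by the value at the first cell. Between the first and last cells there are $jt\binom qj(k-1)^{j-1}$ amplifying moves. The resulting gain satisfies

$$\ln W=jt\binom qj(k-1)^{j-1}\ln W_k=\Bigl(\frac{jt}2+o(1)\Bigr)\binom qjq^{-j}N^j\ln N .$$

Since $q$ is arbitrary and $\binom qjq^{-j}\to1/j!$ as $q\to\infty$, the lemma follows. □

*Proof of Theorem 3.7(b).* We have $1\le j\le d$. Suppose first that $j<d$. Put $m=d-j-1$ and $N=n-m-t$, and split the variables as $(y,z,x)\in\{0,1\}^m\times\{0,1\}^t\times\{0,1\}^N$. Define

$$S=\{y=\mathbf 1,\ z\ne0\},\qquad V=y_1\cdots y_m\,V_N\subseteq\mathcal P_{n,d}.$$

By (5), $U(S)=2^{j-d}(2-2^{1-t})\le\sigma$. The members of $V$ vanish outside $S$, and $V$ has the gain given by Lemma 3.10. Writing $\partial_y$ for the derivative in all the variables $y$, put

$$\Pi e=y_1\cdots y_m\bigl(\partial_ye(z,x)-\partial_ye(0,x)\bigr)\in V .$$

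At a point of $S$, this is a signed sum of $2^{m+1}\le2^d$ values of $e$. One term is the value at the point itself, with sign $+$, and all other terms are at points outside $S$. So Lemma 3.3 applies with $w=2^d$. Since $N=n-d+O(1)$ and $d\le n/2$, the bound follows.

If $j=d$, then $\sigma=1$ and $t=1$. In this case $V_n=z\,\mathcal P_{n,d}$, so $\mathcal P_{n,d}$ has the same gain as $V_n$. Apply Lemma 3.3 with $S$ the whole cube and $\Pi$ the identity. □

## 4 Conclusions

Regularization keeps GFAA efficient beyond the density at which the Gram matrix can become singular. For arbitrary bases, the tolerated density grows by a factor of order $\log K/\log\log K$. For fixed degree, it grows by any constant factor below $2$. No algorithm whose output lies in $\mathcal P$ can go further with polynomially many examples, at small constant error and constant $\mu\le1/2$. In particular, the guarantee (1) cannot be obtained efficiently under arbitrary distributions, which answers the closing question of [1] in the negative for that guarantee.

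Two gaps remain. Theorem 3.4 does not determine the constant in the exponent of $\rho^{\Theta(\rho)}$. For growing $d$, the upper and lower bounds on $\ln L$ in Theorem 3.7 differ by a factor $O(d)$, and the lower bound assumes $\epsilon\le4^{-d}/32$.
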